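# Off-Dynamics Reinforcement Learning with an Unlocated Shift: When Linear Function Approximation Is Provably Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust off-dynamics reinforcement learning in linear MDPs assume that the learner is given an uncertainty level for every factor at every step. We study a learner that knows only a family of possible assignments of these levels. For example, it may know that one factor will shift, but not which one or when. We characterize the families that can be learned at a cost independent of the number of states $S$. Under feature coverage, and provided five factors are known not to shift, this is possible if and only if all maximal assignments agree after the first step at which a shift can occur. The minimax average suboptimality over $K$ episodes is then $\tilde\Theta(K^{-1/2})$. For every other family it is $\tilde\Theta(\min\{1,\sqrt{S/K}\})$. In particular, a union of two $d$-rectangular uncertainty sets can be unlearnable in large state spaces. We also determine the accuracy that remains attainable. For a shift of total size $B\le 1/2$ at an unknown location and horizon $H$, the best state-independent suboptimality is $\Theta(HB^2)$, and a least-squares policy optimization algorithm attains it.

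## 1 INTRODUCTION

In off-dynamics reinforcement learning (RL), a policy is learned in a source domain and used in a target domain with different transitions. A distributionally robust Markov decision process (DRMDP) judges the policy by its worst value over a set of possible targets. For large state spaces, Liu and Xu (2024) study a source kernel that mixes $d$ factor distributions, each of which may move within a total variation (TV) ball. Under a feature coverage condition, their algorithm DR-LSVI-UCB learns a robust policy at a rate that does not depend on the number of states.

They also observe that the radii may vary with the step $h$ and the factor $i$ at no statistical cost (their Remark 4.6). Their first experiment uses this freedom. The main change in the target is to the fourth factor at the first step, and the algorithm receives $\rho_{1,4}=0.5$ with all other radii equal to zero. The learner is thus told where the shift will occur.

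One may know that a single component of a simulator is inaccurate without knowing which. The uncertainty set is then a union of $d$-rectangular sets, one for each possible assignment of radii. Each member of the union can be learned at a state-independent rate, and so can the $d$-rectangular set that encloses them all. This suggests the following question.

> *How much must the learner know about the location of the shift for linear function approximation to remain efficient?*

**Our main contributions** are the following.

- We identify the condition that decides the question. A family of assignments is *settled* if its maximal members agree after the first step at which a shift can occur. Settled families need not be rectangular, and they are learnable at rate $\tilde O(K^{-1/2})$ for any number of states.
- We prove that every other family with five unperturbed factors has minimax rate $\tilde\Theta(\min\{1,\sqrt{S/K}\})$. The lower bound holds under coverage, with unlimited computation, and with only one unknown factor distribution.
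- We give one algorithm for all families. Its bias is at most $2H\Gamma$, where the explicit coefficient $\Gamma$ vanishes exactly for settled families. For an unlocated shift of total size $B$, the bias is at most $2HB^2$. We show that no state-independent method improves on this by more than a universal constant.

## 2 RELATED WORK

**DRMDPs with function approximation.** Factor-wise uncertainty was studied by Goyal and Grand-Clément (2023) and brought to linear MDPs (Jin et al., 2020) by Ma et al. (2022). Offline guarantees include Blanchet et al. (2023) and Wang et al. (2024). In the online setting with well-conditioned features, Liu and Xu (2024) obtain $\tilde O(d^2H^2/\sqrt K)$. Liu et al. (2024) improve this to $\tilde O(dH\min\{1/\rho,H\}/\sqrt K)$. Gu et al. (2025) treat policy regularization, and Ghosh et al. (2025) treat general function classes. All of these works fix one rectangular set with known radii.

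**DRMDPs with coupled uncertainty.** The closest model to ours is the non-adaptive model of Mannor et al. (2012), in which a bounded number of unspecified states deviate. They prove that planning is NP-hard, and that it becomes tractable when only rewards deviate. Wiesemann et al. (2013) and Wu et al. (2024) give further hardness results, and Li et al. (2023) give gradient methods. Kumar et al. (2025) write a non-rectangular $L_p$ ball as a union of rectangular balls with varying radii. These papers concern computation in a known finite model. To our knowledge, no earlier work determines which couplings of the radii preserve state-independent sample complexity.

**Techniques.** Replacing a change of dynamics by a reward penalty appears in Eysenbach et al. (2021) and Derman et al. (2021). That a fail state lets the source dominate the worst-case target is used by Liu and Xu (2024, Lemma C.3) and Lu et al. (2024). Our solver combines the game dynamics of Freund and Schapire (1999) with the policy optimization analysis of Cai et al. (2020). Our lower bounds use Assouad's method with the paired perturbation of Paninski (2008). Hiding a partition in a large state space also underlies the offline lower bounds of Foster et al. (2022). The new step is to show that every unsettled family makes such a partition relevant to the optimal policy.

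## 3 DISTRIBUTIONALLY ROBUST MDP WITH AN UNLOCATED SHIFT

### 3.1 Preliminaries

The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite with $|\mathcal A|\ge2$, and the horizon is $H\ge2$. We write $\mu f=\int f\,d\mu$, and $e_i$ is the $i$-th basis vector.

A policy may be randomized and history dependent. In particular, it may toss a private coin at the start of an episode. Its expected return from $s_1=s$ under kernel $P$ is $V^{\pi,P}(s)$. Expectations are written $\mathbb E^{\pi,P}$, or $\mathbb E^\pi$ under the source kernel $P^0$.

**Assumption 3.1 (Linear MDP with a fail state).** There are a known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$, known vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$, and unknown probability measures $\mu_{h,i}$ such that
$$r_h=\langle\phi,\theta_h\rangle\in[0,1],\qquad P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}.$$
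A fail state $s_f$ satisfies $\phi(s_f,\cdot)=e_1$ and $r_h(s_f,\cdot)=0$, and $\mu_{h,1}=\delta_{s_f}$.

**Assumption 3.2 (Feature coverage).** Initial states are i.i.d., and $\mathbb E^\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\alpha I$ for all $\pi$ and $h$, where $\alpha>0$.

These are the conditions of Liu and Xu (2024, Corollary 5.3).

### 3.2 Families of Uncertainty Levels

A *profile* is an array $\rho\in[0,1)^{(H-1)\times d}$ with $\rho_{h,1}=0$. We set $\rho_H=0$. The $d$-rectangular set $\mathcal U^\rho$ consists of the kernels
$$P_h(\cdot|s,a)=\sum_i\phi_i(s,a)\nu_{h,i},\qquad D_{TV}(\nu_{h,i},\mu_{h,i})\le\rho_{h,i}.$$
The learner is given a nonempty compact family $\mathcal R$ of profiles. Define
$$V^{\pi,\mathcal R}(s)=\inf_{\rho\in\mathcal R}\ \inf_{P\in\mathcal U^\rho}V^{\pi,P}(s),\qquad V^{\star,\mathcal R}(s)=\sup_\pi V^{\pi,\mathcal R}(s).$$
A singleton family gives the problem of Liu and Xu (2024).

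In episode $k$, the learner sees $s_1^k$, chooses a policy $\pi^k$, and runs it in the source domain. Its loss is
$$\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V^{\star,\mathcal R}(s_1^k)-V^{\pi^k,\mathcal R}(s_1^k)\big].$$

### 3.3 Settled Families

Order profiles coordinatewise. By compactness, every member of $\mathcal R$ lies below a maximal one. Let $\underline\rho$ and $\bar\rho$ be the coordinatewise infimum and supremum of the maximal members. Discarding the profiles that do not dominate $\underline\rho$ changes no robust value. We therefore assume $\rho\ge\underline\rho$ on $\mathcal R$.

**Definition 3.3.** Let $h_0$ be the first step with $\bar\rho_{h_0}\ne0$. The family $\mathcal R$ is *settled* if $\underline\rho_h=\bar\rho_h$ for all $h>h_0$. The family $\{0\}$ is also settled.

Some examples follow.

- An unknown factor shifts at a known step. This family is settled.
- A known factor shifts at either step 1 or step 2. This family is not settled.
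- An unknown factor shifts at step 2, and a known factor has an arbitrarily small positive radius at step 1. This family is not settled.

To quantify the condition, put
$$B=\max_{\rho\in\mathcal R}\sum_h\|\rho_h\|_\infty,\qquad \delta_h=\max_{\rho\in\mathcal R}\sum_{h'\ge h}\|\rho_{h'}-\underline\rho_{h'}\|_\infty,\qquad \Gamma=\max_{\rho\in\mathcal R}\sum_h\|\rho_h\|_\infty\,\delta_{h+1}.$$
Thus $\Gamma$ multiplies the shift at each step by the ambiguity that remains after it. We have $\Gamma\le B^2$, and $\Gamma=0$ exactly when $\mathcal R$ is settled.

## 4 PENALIZED LEAST-SQUARES POLICY OPTIMIZATION

### 4.1 A Linear Surrogate for the Robust Value

For $V:\mathcal S\to[0,H]$ and $\varrho\in[0,1]$, let
$$\mathsf C(\mu,V,\varrho)=\min_{\beta\in[0,H]}\{\varrho\beta+\mu(V-\beta)_+\}.\tag{4.1}$$
When $\mu$ is a probability measure, this is the value carried by its best $\varrho$ fraction (Rockafellar and Uryasev, 2002):
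$$\mathsf C(\mu,V,\varrho)=\max\{\xi V:\ 0\le\xi\le\mu,\ \xi(\mathcal S)=\varrho\}.\tag{4.2}$$
Indeed, $\xi V\le\varrho\beta+\mu(V-\beta)_+$ always holds. Equality holds when $\beta$ is an upper $\varrho$-quantile and $\xi$ takes the top mass.

Starting from $\underline V_{H+1}=0$, define
$$c_{h,i}(\rho)=\mathsf C(\mu_{h,i},\underline V_{h+1},\rho_{h,i}),\qquad \underline Q_h=r_h+P_h^0\underline V_{h+1}-\langle\phi,c_h(\underline\rho)\rangle,\qquad \underline V_h=\max_a\underline Q_h(\cdot,a).$$
This is the robust Bellman recursion for the single profile $\underline\rho$. It gives $0\le\underline V_h\le H-h+1$ and $\underline V_h(s_f)=0$.

For a fixed initial state, our surrogate is the penalized return in the source domain:
$$W(\pi,\rho)=\mathbb E^\pi\sum_h\langle\phi(s_h,a_h),\theta_h-c_h(\rho)\rangle.$$

**Proposition 4.1.** Under Assumption 3.1, the following hold for each initial state $s_1$.

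(a) Every policy satisfies $V^{\pi,\mathcal R}(s_1)\ge\min_{\rho\in\mathcal R}W(\pi,\rho)$.

(b) Every finitely supported distribution $y$ on $\mathcal R$ satisfies
$$V^{\star,\mathcal R}(s_1)\le\max_\pi\mathbb E_{\rho\sim y}W(\pi,\rho)+2H\Gamma.$$

The surrogate depends on a policy only through its expected features. These can be estimated without learning the factor distributions.

### 4.2 The Algorithm

In episode $k$, write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and define the ridge estimator
$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \hat\mu_hf=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau f(s_{h+1}^\tau).$$
Its coordinates $\hat\mu_{h,i}$ are signed measures. Below, clipping acts coordinatewise, and $\mathrm{Proj}$ is an $\ell_1$ projection onto $\Delta([d])$.

**Algorithm 1.** Set $T=\lceil K\log|\mathcal A|\rceil$, $R=(1+B)H$ and $\eta=R^{-1}\sqrt{2\log|\mathcal A|/T}$. In each episode $k$, do the following.

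1. Receive $s_1^k$. Set $\hat V_{H+1}=0$, and for $h=H,\dots,1$ compute
$$\hat c_{h,i}(\rho)=\mathrm{clip}_{[0,H\rho_{h,i}]}\,\mathsf C(\hat\mu_{h,i},\hat V_{h+1},\rho_{h,i}),$$
$$\hat V_h=\max_a\big\langle\phi(\cdot,a),\ \theta_h+\mathrm{clip}_{[0,H-h]}(\hat\mu_h\hat V_{h+1}-\hat c_h(\underline\rho))\big\rangle.$$
2. Let $\pi^{(1)}$ be uniform. For $t=1,\dots,T$:
   - (a) Put $\phi_h^{(t)}(s)=\sum_a\pi_h^{(t)}(a|s)\phi(s,a)$. Set $\hat\varphi_1=\phi_1^{(t)}(s_1^k)$ and $\hat\varphi_{h+1}=\sum_i\hat\varphi_{h,i}\,\mathrm{Proj}(\hat\mu_{h,i}\phi_{h+1}^{(t)})$.
   - (b) Choose $\rho^{(t)}\in\arg\max_{\rho\in\mathcal R}\sum_h\langle\hat\varphi_h,\hat c_h(\rho)\rangle$.
   - (c) Set $U_{H+1}=0$ and $I_h=[-H\sum_{h'>h}\|\rho_{h'}^{(t)}\|_\infty,\ H-h]$. For $h=H,\dots,1$ compute
   $$Q_h^{(t)}=\big\langle\phi,\ \theta_h-\hat c_h(\rho^{(t)})+\mathrm{clip}_{I_h}\hat\mu_hU_{h+1}\big\rangle,\qquad U_h=\sum_a\pi_h^{(t)}(a|\cdot)Q_h^{(t)}(\cdot,a).$$
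   - (d) Update $\pi_h^{(t+1)}(a|s)\propto\pi_h^{(t)}(a|s)\exp(\eta Q_h^{(t)}(s,a))$.
3. Run the policy $\pi^k$ that draws $t$ uniformly from $[T]$ and follows $\pi^{(t)}$.

**Remark 4.2.** The algorithm evaluates functions only at observed states. The minimization (4.1) is a scan over at most $k+1$ points. Step 2(b) maximizes a separable Lipschitz function. For a finite list of profiles it is an enumeration. For an $\ell_1$ budget, a knapsack recursion on a polynomial-size grid solves it to accuracy $1/K$, which adds $1/K$ to the bound below.

## 5 MAIN THEORETICAL RESULTS

We begin with the guarantee for an arbitrary family.

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, there is an absolute constant $C$ such that, for any $p\in(0,1)$, Algorithm 1 satisfies with probability at least $1-p$
$$\mathrm{AveSubopt}(K)\le2H\Gamma+C(1+B)H^2\sqrt{\frac{d\iota}{\alpha K}},\qquad \iota=\log(3dHT/p).$$

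For settled families the first term is zero. When $\alpha=\Theta(1/d)$ and $B=O(1)$, the second is $\tilde O(dH^2/\sqrt K)$. This equals the bound of Liu et al. (2024) for one known radius $\rho\le1/H$. We do not claim that the dependence on $d$, $H$ and $B$ is optimal.

Fix $d,H,|\mathcal A|$ and $\alpha$. Let $\mathfrak M(\mathcal R,S,K)$ be the minimax value of $\mathbb E[\mathrm{AveSubopt}(K)]$ over instances with at most $S$ states that satisfy both assumptions. In the rest of this section,
$$\alpha\le\frac1{6dH},\qquad S\ge2(d+H+2).$$

**Theorem 5.2 (Dichotomy).** Suppose that five factors, including the fail factor, have radius zero throughout $\mathcal R$. Then
$$\mathfrak M(\mathcal R,S,K)=\begin{cases}\tilde\Theta\big(K^{-1/2}\big)&\text{if $\mathcal R$ is settled,}\\[2pt] \tilde\Theta\big(\min\{1,\sqrt{S/K}\}\big)&\text{otherwise.}\end{cases}$$
The notation hides logarithms in $K$ and constants depending only on $\mathcal R,d,H,|\mathcal A|,\alpha$.

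The unperturbed factors are used only to build the hard instances. Any family acquires them when four trusted factors are appended to the model. For budgeted families we need no trusted factor other than the fail factor, and the constant is universal.

**Theorem 5.3.** Let $d\ge7$, $H\ge3$ and $0<B\le1/2$. Suppose $\sum_{h,i}\rho_{h,i}\le B$ on $\mathcal R$. Suppose also that, for some factor $i$, the family contains the two profiles that put radius $B$ on $(1,i)$ alone and on $(2,i)$ alone. Then, for an absolute constant $c>0$,
$$\mathfrak M(\mathcal R,S,K)\ge c\,HB^2\min\{1,\sqrt{S/K}\}.$$

This covers a single shift at an arbitrary location, as well as a budget divided arbitrarily among locations. Since $\Gamma\le B^2$, Theorems 5.1 and 5.3 give the following.

**Corollary 5.4.** For every family in Theorem 5.3,
$$cHB^2\le\sup_S\mathfrak M(\mathcal R,S,K)\le2HB^2+\tilde O\big(H^2\sqrt{d/(\alpha K)}\big).$$

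A shift of size $B$ can cost order $HB$ in value. The learner can optimize against this first-order effect at a state-independent cost. Reducing the error below a constant multiple of $HB^2$ requires $\Omega(S)$ episodes.

**Remark 5.5.** The lower bounds apply to the policy of each episode, so they also hold for a learner judged only on its final policy. The learner may use history, while the policy that beats it is Markov.

**Remark 5.6.** No choice of radii lets a deterministic greedy method such as DR-LSVI-UCB match Theorem 5.1. Suppose two initial actions reach a rewarding absorbing state through different factors, either of which may lose mass $B$. This family is settled. A deterministic policy secures $(1-B)(H-1)$, whereas a fair coin secures $(1-B/2)(H-1)$. Wu et al. (2024) give a similar example for uncertain rewards.

## 6 A HARD OFF-DYNAMICS LINEAR MDP

We describe the instance behind Theorem 5.3, since it explains why the number of states matters. Unless stated otherwise, all actions at a state have the same feature.

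There are $2n$ *free states*, arranged in $n$ pairs. Each has a hidden label $\sigma(s)\in\{\pm1\}$, with opposite labels within a pair. Let $q_0$ be uniform on the free states, and for $\varepsilon\in(0,1/2]$ let
$$q_\sigma(s)=\frac{1+\varepsilon\sigma(s)}{2n}.$$
A free state offers one *risky* action, and all its other actions are *safe*. A further state $s_\kappa$ offers only safe actions.

If a policy takes the risky action at $s$ with probability $u(s)$, write
$$Y=q_0u,\qquad z=\frac1{2n}\sum_s\sigma(s)u(s),\qquad X=q_\sigma u=Y+\varepsilon z.\tag{6.1}$$
Given the labels, the rule $u=Y+z\sigma$ realizes any pair $(Y,z)$ with $|z|\le\min\{Y,1-Y\}$.

Relabel the factor in Theorem 5.3 as $i=6$. Put $\kappa=1-B/2$ and $\bar e=(e_2+\dots+e_5)/4$.

- The start state $x_1$ has feature $\frac13e_6+\frac23\bar e$.
- At step 1, $\mu_{1,6}=Bq_\sigma+(1-B)\delta_{s_\kappa}$ and $\mu_{1,2}=\dots=\mu_{1,5}=q_0$.
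- The risky action has feature $e_6$. Safe actions have feature $\kappa\bar e+(1-\kappa)e_1$.
- For $h\ge2$, factors $2,\dots,6$ lead to a goal state with feature $\bar e$.
- Rewards are given by $\theta_1=\theta_2=0$ and $\theta_h=4\bar e$ for $h\ge3$.

Consider two targets. The first sends the component $Bq_\sigma$ of $\mu_{1,6}$ to $s_f$. The second makes the risky action fail with probability $B$. In units of $H-2$, the returns are
$$A_1=\kappa-\frac{\kappa B}3+\frac{BY}3,\qquad A_2=\kappa-\frac{BY}3-\frac{B^2X}6.\tag{6.2}$$

Taking risk helps in the first target and hurts in the second, so the agent must randomize. However, risk taken by trajectories that came through factor 6 only hurts, because the first target removes those trajectories. The agent therefore wants to know which factor produced its current state. For a Markov optimal policy under one known profile this information is irrelevant. Here it is worth order $\varepsilon HB^2$, and obtaining it requires learning the labels.

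## 7 CONCLUSION

We determined when uncertainty about the location of a dynamics shift is compatible with state-independent learning. Ambiguity at the first perturbed step is harmless. Any ambiguity after that step forces a sample complexity linear in the number of states. For budgeted shifts, the part of the value that cannot be learned at a state-independent cost is of order $HB^2$.

The coefficient $\Gamma$ identifies exactly when this error vanishes, but we have shown it to be quantitatively sharp only for the families of Theorem 5.3. Finding the size of the error for every family, and its analogue for other divergences, remains open.

## A COMMON PARTS OF THE HARD INSTANCES

Every hard instance has a start state $x_1$ and states $o_1=s_f,o_2,\dots,o_d$ with $\phi(o_i,\cdot)=e_i$. One factor, unused on trajectories from $x_1$, is the *exploration factor*. In Section 6 it is factor 7. At each step it has law
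$$\mu_{\rm ex}=(1-1/H)\,\delta_{o_{\rm ex}}+\frac1{dH}\sum_i\delta_{o_i},$$
where $o_{\rm ex}$ is the state $o_i$ belonging to that factor. The initial law is $\frac12\delta_{x_1}+\frac12\mu_{\rm ex}$. Unspecified factors equal $\delta_{s_f}$.

Under every policy and at every step, each $o_i$ has probability at least
$$\frac{(1-1/H)^{H-1}}{2dH}\ge\frac1{6dH}.$$
Hence Assumption 3.2 holds.

At most $d+H+1$ states are not free, so we can take $2n\ge S/2$. Suboptimality is nonnegative at every initial state, and each episode starts at $x_1$ with probability $1/2$. A lower bound on the expected suboptimality at $x_1$ therefore gives half that bound on $\mathbb E[\mathrm{AveSubopt}(K)]$.

## B PROOF OF PROPOSITION 4.1

Call a target *killing* if $\nu_{h,i}(s)\le\mu_{h,i}(s)$ for all $h,i$ and $s\ne s_f$.

**Lemma B.1.** For every policy, the infimum of $V^{\pi,P}$ over $\mathcal U^\rho$ may be restricted to killing targets. If $P$ is killing and $f\ge0$ vanishes at $s_f$, then $\mathbb E^{\pi,P}f(s_h,a_h)\le\mathbb E^\pi f(s_h,a_h)$.

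*Proof.* Suppose $s_f$ is absorbing under two kernels, and one kernel is at most the other on next states different from $s_f$. Every history avoiding $s_f$ is then at most as likely under the smaller kernel. This proves the second claim.

For the first, replace each $\nu_{h,i}$ by $\min\{\nu_{h,i},\mu_{h,i}\}$ off $s_f$, and put the remaining mass on $s_f$. The TV distance does not increase. By the same comparison, neither does the return. ∎

*Proof of Proposition 4.1.* Define
$$\Delta_h=\underline V_h-\underline Q_h,\qquad\chi_h^\rho=\langle\phi,c_h(\rho)-c_h(\underline\rho)\rangle.$$
Both are nonnegative and vanish at $s_f$. By (4.1), $\chi_h^\rho\le H\|\rho_h-\underline\rho_h\|_\infty$. Their sum is
$$\Delta_h+\chi_h^\rho=\underline V_h-r_h-P_h^0\underline V_{h+1}+\langle\phi,c_h(\rho)\rangle.$$
Telescoping in the source domain gives
$$W(\pi,\rho)=\underline V_1(s_1)-\mathbb E^\pi\sum_h(\Delta_h+\chi_h^\rho).\tag{B.1}$$
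For a killing $P\in\mathcal U^\rho$, (4.2) gives $P_h\underline V_{h+1}\ge P_h^0\underline V_{h+1}-\langle\phi,c_h(\rho)\rangle$. Telescoping under $P$ gives
$$V^{\pi,P}(s_1)\ge\underline V_1(s_1)-\mathbb E^{\pi,P}\sum_h(\Delta_h+\chi_h^\rho).\tag{B.2}$$
Equality holds for the killing target $P^\rho$ that moves a maximizer in (4.2) to $s_f$ in every factor.

Part (a) follows from (B.1), (B.2) and Lemma B.1.

For (b), let $\bar\chi_h=\mathbb E_{\rho\sim y}\chi_h^\rho$. Define $G_{H+1}=0$ and
$$G_h=\min_a\{\Delta_h+\bar\chi_h+P_h^0G_{h+1}\}.$$
By (B.1), $\max_\pi\mathbb E_yW(\pi,\rho)=\underline V_1(s_1)-G_1(s_1)$. Choosing actions with $\Delta_h=0$ shows that $0\le G_h\le H\delta_h$.

Fix any policy $\pi$ and any $\rho\in\mathcal R$. The kernels $P_h^\rho$ and $P_h^0$ are within TV distance $\|\rho_h\|_\infty$, so
$$\Delta_h\ge G_h-P_h^\rho G_{h+1}-H\delta_{h+1}\|\rho_h\|_\infty-\bar\chi_h.$$
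Telescope under $P^\rho$ and apply Lemma B.1 to $\bar\chi_h$. This gives
$$\mathbb E^{\pi,P^\rho}\sum_h\Delta_h\ge G_1(s_1)-H\Gamma-\mathbb E^\pi\sum_h\bar\chi_h.$$
The laws of $(s_h,a_h)$ under $P^\rho$ and $P^0$ are within TV distance $\sum_{h'<h}\|\rho_{h'}\|_\infty$. Hence
$$\mathbb E^{\pi,P^\rho}\sum_h\chi_h^\rho\ge\mathbb E^\pi\sum_h\chi_h^\rho-H\sum_{h'<h}\|\rho_{h'}\|_\infty\|\rho_h-\underline\rho_h\|_\infty\ge\mathbb E^\pi\sum_h\chi_h^\rho-H\Gamma.$$
Add the last two displays and average over $\rho\sim y$. The source expectations cancel. The equality case of (B.2) then yields
$$V^{\pi,\mathcal R}(s_1)\le\mathbb E_yV^{\pi,P^\rho}(s_1)\le\underline V_1(s_1)-G_1(s_1)+2H\Gamma.\qquad∎$$

## C PROOF OF THE MAIN RESULTS

The lemmas stated in this section are proved in Appendix D.

### C.1 Proof of Theorem 5.1

Let $\pi_{w'}(a|s)\propto\exp\langle\phi(s,a),w'\rangle$. Let $\mathcal F$ consist of the functions $\mathcal S\to[-1,1]$ of either form
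$$\big(\max_a\langle\phi(\cdot,a),w\rangle\big)_+,\qquad\sum_a\pi_{w'}(a|\cdot)\langle\phi(\cdot,a),w\rangle,$$
with $\|w\|_\infty,\|w'\|_\infty\le3T\sqrt d$.

The algorithm's functions $(\hat V_h-\beta)_+/H$ and $U_h/R$ belong to $\mathcal F$. Here we absorb $\beta$ into $w$ using $\sum_i\phi_i=1$, and we use that $U_{h+1}$ takes values in $I_h$, which follows by backward induction. The functions $\langle\phi_h^{(t)},w\rangle$ with $w\in\{\pm1\}^d$ also belong to $\mathcal F$.

**Lemma C.1.** Let $\epsilon_k=C_0\sqrt{d\iota/(\alpha k)}$ for a large absolute constant $C_0$. With probability at least $1-p$,
$$|\hat\mu_{h,i}f-\mu_{h,i}f|\le\epsilon_k$$
for all $h$, $i$, $f\in\mathcal F$ and all $k\le K$ with $\epsilon_k\le1$. If $|\mathcal S|\le S$, the same holds for $f\in\{\pm1\}^{\mathcal S}$ with $d\iota$ replaced by $S+d\iota$. Both statements hold for any learner.

Work on this event. Fix $k$ and write $\epsilon=\epsilon_k$. We show that the suboptimality in episode $k$ is at most $2H\Gamma+11(1+B)H^2\epsilon$. This is trivial if $\epsilon>1$, so assume $\epsilon\le1$.

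*Penalties.* By (4.2), $V\mapsto\mathsf C(\mu,V,\varrho)$ is $\varrho$-Lipschitz in the supremum norm, and $V\mapsto\mu V-\mathsf C(\mu,V,\varrho)$ is 1-Lipschitz. By (4.1), replacing $\mu_{h,i}$ by $\hat\mu_{h,i}$ changes $\mathsf C(\cdot,\hat V_{h+1},\varrho)$ by at most $H\epsilon$. Clipping does not increase these errors. Backward induction gives $\|\hat V_h-\underline V_h\|_\infty\le2H^2\epsilon$, and so
$$|\hat c_{h,i}(\rho)-c_{h,i}(\rho)|\le H\epsilon+2\rho_{h,i}H^2\epsilon.$$
Let $\widetilde W$ be $W$ with $\hat c$ in place of $c$. Then
$$|\widetilde W(\pi,\rho)-W(\pi,\rho)|\le(1+2B)H^2\epsilon.\tag{C.1}$$

*Choice of profile.* The true expected features of $\pi^{(t)}$ satisfy $\varphi_{h+1}=\sum_i\varphi_{h,i}\,\mu_{h,i}\phi_{h+1}^{(t)}$. Testing against sign vectors shows that $\hat\mu_{h,i}\phi_{h+1}^{(t)}$ has $\ell_1$ error at most $\epsilon$. After projection the error is at most $2\epsilon$. Thus $\|\hat\varphi_h-\varphi_h\|_1\le2H\epsilon$. Since $\sum_h\|\hat c_h(\rho)\|_\infty\le BH$, step 2(b) ensures
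$$\widetilde W(\pi^{(t)},\rho^{(t)})\le\widetilde W(\pi^{(t)},\rho)+4BH^2\epsilon\qquad\text{for all }\rho\in\mathcal R.\tag{C.2}$$

*Policy updates.* We have $|Q_h^{(t)}|\le R$ and
$$\big|Q_h^{(t)}-r_h+\langle\phi,\hat c_h(\rho^{(t)})\rangle-P_h^0U_{h+1}\big|\le R\epsilon.$$
Telescope $U_h$ along any Markov policy $\pi$, and then along $\pi^{(t)}$. Subtracting gives
$$\widetilde W(\pi,\rho^{(t)})-\widetilde W(\pi^{(t)},\rho^{(t)})\le\sum_h\mathbb E^\pi\big\langle Q_h^{(t)}(s_h,\cdot),\ \pi_h(\cdot|s_h)-\pi_h^{(t)}(\cdot|s_h)\big\rangle+2HR\epsilon.$$
At each $(h,s)$, the standard exponential weights inequality bounds the sum of these inner products over $t$ by
$$\eta^{-1}\log|\mathcal A|+\eta TR^2/2=R\sqrt{2T\log|\mathcal A|}\le TR\epsilon.$$
Consequently,
$$\frac1T\sum_t\widetilde W(\pi,\rho^{(t)})\le\frac1T\sum_t\widetilde W(\pi^{(t)},\rho^{(t)})+3HR\epsilon.\tag{C.3}$$

*Conclusion.* Apply Proposition 4.1(b) with $y$ uniform on $\rho^{(1)},\dots,\rho^{(T)}$. Its maximum is attained by a Markov policy. Using (C.1), (C.3), (C.2) and (C.1), in that order, gives
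$$V^{\star,\mathcal R}(s_1^k)\le\min_{\rho\in\mathcal R}\frac1T\sum_tW(\pi^{(t)},\rho)+2H\Gamma+11(1+B)H^2\epsilon.$$
The average equals $W(\pi^k,\rho)$, so Proposition 4.1(a) proves the claim for episode $k$. Averaging over $k$ with $\sum_kk^{-1/2}\le2\sqrt K$ finishes the proof. ∎

### C.2 Proof of Theorem 5.3

Both lower bounds for unsettled families use the next two lemmas.

**Lemma C.2.** Draw the labels of the $n$ pairs independently and uniformly. Suppose they enter the source only through one factor $mq_\sigma+(1-m)\delta_{s_\kappa}$ at one step. Any rule $u$ computed from at most $K$ episodes satisfies $|\mathbb Ez|\le\varepsilon\sqrt{K/(2n)}$.

**Lemma C.3.** Let safe actions have value $\kappa\ge0$, and let the risky action have value $v\ge0$. Let $\Sigma$ be the smallest expected value over killing perturbations of $mq_\sigma+(1-m)\delta_{s_\kappa}$ with radius $\varrho\le1-m$. Then
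$$(1-\varrho)\kappa+mX\min\{v-\kappa,0\}\le\Sigma\le(1-\varrho)\kappa+mX(v-\kappa).$$
If $\varrho\ge m$, then also $\Sigma\le(1-\varrho)\kappa$.

Use the instance of Section 6. By Lemma B.1 we consider only killing targets. Transitions before a free state do not depend on actions. Hence even a history-dependent policy affects the return from $x_1$ only through its function $u$. We measure returns in units of $H-2$.

*Any policy.* By (6.1) and (6.2), the robust value is at most
$$\min\{A_1,A_2\}\le\frac{(2+B)A_1+2A_2}{4+B}=C_B-\frac{B^2\varepsilon z}{3(4+B)},\tag{C.4}$$
where $C_B$ depends only on $B$. The terms in $Y$ cancel.

*A policy that knows the labels.* Choose
$$z=-\frac13,\qquad Y=\frac{2-B+B\varepsilon/3}{4+B}\in\Big[\frac13,\frac12\Big].$$
This pair is realizable and gives $A_1=A_2$. Put $y_-=2Y/3$ and $y_+=y_-+BX/3$. The equality $A_1=A_2$ says that $(y_-+y_+)/2=\kappa/3$, so $y_-\le\kappa/3\le y_+$.

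Suppose a target spends $\varrho_1$ on $(1,6)$, $\varrho_2$ on $(2,6)$ and $\varrho_3$ elsewhere, with $\varrho_1+\varrho_2+\varrho_3\le B$. Every other perturbable factor has weight at most $1/4$ along trajectories from $x_1$. The last part of the budget therefore costs at most $\varrho_3/4\le\kappa\varrho_3/3$. By Lemma C.3 with $v=1-\varrho_2$, the return is at least
$$\min_{y\in\{y_-,y_+\}}\Big\{\kappa-\frac\kappa3(\varrho_1+\varrho_3)+y\Big(\frac B2-\varrho_2\Big)\Big\}\ \ge\ \min_{y\in\{y_-,y_+\}}\Big\{\kappa+\frac{By}2-B\max\Big\{\frac\kappa3,y\Big\}\Big\}.$$
The two values on the right are $A_1$ and $A_2$. So this policy attains the right side of (C.4) with $z=-1/3$.

*Comparison.* Take $\varepsilon=\min\{\frac12,\frac16\sqrt{2n/K}\}$. By Lemma C.2, the learner has $\mathbb Ez\ge-1/6$ in every episode. Its expected suboptimality at $x_1$ is therefore at least
$$(H-2)\frac{B^2\varepsilon}{18(4+B)}\ge\frac{(H-2)B^2\varepsilon}{81}.$$
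Appendix A and $H-2\ge H/3$ complete the proof. ∎

### C.3 Proof of Theorem 5.2

Label the unperturbed factors $1,\dots,5$, and let factor 5 be the exploration factor.

**Upper bounds.** For settled families, apply Theorem 5.1 with $p=1/(2K)$.

For an arbitrary family, the second part of Lemma C.1 gives
$$\|\hat\mu_{h,i}-\mu_{h,i}\|_1\le\epsilon_k':=C_0\sqrt{(S+d\iota)/(\alpha k)}$$
whenever $\epsilon'_k\le1$. Project each estimate in $\ell_1$ onto the probability measures, keeping the known fail factor. The result $\tilde\mu_{h,i}$ is within TV distance $\epsilon_k'$ of $\mu_{h,i}$. Play an $\epsilon_k'$-optimal robust policy of this model.

If $\nu$ is within $\varrho$ of $\mu$, then $\nu+\frac{\epsilon_k'}{\varrho+\epsilon_k'}(\tilde\mu-\nu)$ is within $\varrho$ of $\tilde\mu$ and within $\epsilon_k'$ of $\nu$. The same holds with the two models exchanged. Their robust values thus differ by at most $H^2\epsilon_k'$ for every policy. The suboptimality is at most $\min\{H,3H^2\epsilon_k'\}$, and averaging gives the stated bound.

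**Lower bound for settled families.** Let $o_2$ be an absorbing goal, with $\mu_{h,2}=\delta_{o_2}$. Set $\theta_H=e_2$ and $\theta_h=0$ for $h<H$. At $x_1$, offer the features $e_3$ and $e_4$. Let them reach $o_2$ with probabilities $1/2$ and $1/2\pm\varepsilon$, and fail otherwise.

With $\varepsilon=1/(8\sqrt K)$, the two data laws have KL divergence at most $16K\varepsilon^2=1/4$. By Pinsker's inequality, the worse action is taken with probability at least $1/4$ on average over the sign. Hence $\mathfrak M\ge\varepsilon/8$.

**Lower bound for unsettled families.** We write $j=(h,i)$ for a coordinate of a profile. The next lemma extracts a trade-off that the target cannot avoid.

**Lemma C.4.** Let $\mathcal R$ be unsettled. There exist

- coordinates $j_0=(h_0,i_0)$ and $j_*=(h_*,i_*)$ with $h_*>h_0$, and a set $J$ of further coordinates, all with $\bar\rho_j>0$;
- thresholds $\tau_j\in(0,1)$ for $j\in J$;
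- constants $\omega>0$, $\kappa\in(0,1)$ and $0<m\le1-\bar\rho_{j_0}$,

with the following property. Define
$$g(\rho)=\omega(1-\rho_{j_0})+\sum_{j\in J}(\tau_j-\rho_j)_+,\qquad v(\rho)=1-\rho_{j_*},$$
$$\psi(y)=\min_{\rho\in\mathcal R}\{g(\rho)+y(v(\rho)-\kappa)\}.$$
Then $\psi$ has a unique maximizer $y^*$ on $\mathbb R$, and $y^*>0$. For $0\le y<y^*$, every minimizing profile has $\rho_{j_0}\ge m$.

The function $\psi$ is concave and 1-Lipschitz. Set
$$b_1=\frac{\omega m}\kappa,\qquad b_2=2y^*,\qquad\lambda=\frac1{2(|J|+\omega/\kappa+b_2)}.$$

*Step 1: the instance.* Keep the goal $o_2$ and the rewards of the settled case. Add a chain $x_1,\dots,x_H$ with $\mu_{h,3}=\delta_{x_{h+1}}$. A trajectory from $x_1$ leaves the chain as follows.

| Exit factor | Total probability | Law of the factor |
|---|---|---|
| each $j\in J$ | $\lambda$ | $\tau_j\delta_{o_2}+(1-\tau_j)\delta_{s_f}$ |
| $j_0$ | $\lambda\omega/\kappa$ | $mq_\sigma+(1-m)\delta_{s_\kappa}$ |
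| $(h_0,4)$ | $\lambda b_2$ | $q_0$ |

These probabilities sum to $1/2$. To realize them, let $\phi_i(x_h,\cdot)$ be the listed probability for $(h,i)$ divided by the probability of reaching $x_h$. Put the remaining weight on $e_3$.

Safe actions have feature $\kappa e_2+(1-\kappa)e_1$, and hence value $\kappa$. The risky action leads to factor $j_*$, whose law is $\delta_{o_2}$. If $h_*=h_0+1$, its feature is $e_{i_*}$. Otherwise its feature is $e_4$, with $\mu_{h,4}=\delta_{o_4}$ for $h_0<h<h_*-1$ and $\mu_{h_*-1,4}=\delta_{o_{i_*}}$.

*Step 2: the robust value.* As before, we consider only killing targets, and a policy matters only through $u$. For a fixed profile $\rho$, the worst target gives factor $j\in J$ the value $(\tau_j-\rho_j)_+$ and the risky action the value $v=v(\rho)$. The worst return divided by $\lambda$ is therefore
$$\sum_{j\in J}(\tau_j-\rho_j)_++b_2\big(\kappa+Y(v-\kappa)\big)+\frac\omega\kappa\Sigma,$$
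where $\Sigma$ is as in Lemma C.3 with $\varrho=\rho_{j_0}$. We claim that
$$V^{\pi,\mathcal R}(x_1)=\lambda\big(b_2\kappa+F(X,Y)\big),\qquad F(X,Y)=\min\{\psi(b_2Y),\ \psi(b_2Y+b_1X)\}.\tag{C.5}$$

The lower bound of Lemma C.3 gives "$\ge$" in (C.5). Its first upper bound gives "$\le$" with $\psi(b_2Y+b_1X)$ in place of $F$.

- If $b_2Y\ge y^*$, this already equals $F$, because $\psi$ decreases beyond $y^*$.
- If $b_2Y<y^*$, a profile attaining $\psi(b_2Y)$ has $\rho_{j_0}\ge m$. The second upper bound of Lemma C.3 then gives "$\le$" with $\psi(b_2Y)$ as well.

This proves (C.5).

*Step 3: the value of the labels.* Define $\Phi(\zeta)=\sup_{Y\in\mathbb R}F(Y+\zeta,Y)$. The function $F$ is jointly concave and bounded above. Hence $\Phi$ is finite and concave, and it is $b_1$-Lipschitz.

Both terms of $F(Y,Y)$ increase for $Y\le y^*/(b_1+b_2)$, and both decrease for $Y\ge y^*/b_2=1/2$. So $\Phi(0)$ is attained at some $Y_0\in(0,1/2]$. The points $b_2Y_0$ and $(b_1+b_2)Y_0$ cannot both equal $y^*$. Therefore
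$$D:=\psi(y^*)-\Phi(0)>0.$$
On the other hand, $F(0,1/2)=\psi(y^*)$. Consider
$$(X,Y)=(1-\varepsilon Y_0)\,(Y_0,Y_0)+\varepsilon Y_0\,(0,1/2).$$
Here $Y\in[Y_0,1/2]$ and $z=(X-Y)/\varepsilon=-Y_0/2$, so a policy that knows the labels realizes this pair. Concavity of $F$ gives
$$V^{\star,\mathcal R}(x_1)\ge\lambda\big(b_2\kappa+\Phi(0)+\varepsilon Y_0D\big).$$

*Step 4: the learner.* By Jensen's inequality,
$$\mathbb EF(X,Y)\le\mathbb E\,\Phi(\varepsilon z)\le\Phi(\varepsilon\,\mathbb Ez)\le\Phi(0)+b_1\varepsilon|\mathbb Ez|.$$
Choose $\varepsilon=\min\{\frac12,\frac{Y_0D}{2b_1}\sqrt{2n/K}\}$. Lemma C.2 gives $b_1|\mathbb Ez|\le Y_0D/2$. The expected suboptimality at $x_1$ is thus at least $\lambda\varepsilon Y_0D/2$ in every episode.

The constants $\lambda,Y_0,D,b_1$ depend only on $\mathcal R$. With Appendix A, this gives $\mathfrak M\ge c_{\mathcal R}\min\{1,\sqrt{S/K}\}$ for some $c_{\mathcal R}>0$. ∎

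## D PROOF OF TECHNICAL LEMMAS

### D.1 Proof of Lemma C.1

For fixed $h$ and $f:\mathcal S\to[-1,1]$, let
$$N_k(f)=\sum_{\tau<k}\phi_h^\tau\big(f(s_{h+1}^\tau)-[P_h^0f](s_h^\tau,a_h^\tau)\big).$$
The noise is conditionally 1-sub-Gaussian. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-p'$ and for all $k$,
$$\|N_k(f)\|^2_{(\Lambda_h^k)^{-1}}\le\log\det\Lambda_h^k+2\log(1/p').$$
Also $\log\det\Lambda_h^k\le d\log(K+1)$.

Functions in $\mathcal F$ are 1-Lipschitz in $w$ and $6T\sqrt d$-Lipschitz in $w'$, in supremum norms. So $\mathcal F$ has a $1/K$-cover of logarithmic size $O(d\iota)$. Passing to the cover changes the norm of $N_k$ by at most 2. A union bound gives $\|N_k(f)\|_{(\Lambda_h^k)^{-1}}=O(\sqrt{d\iota})$ for all $h,k,f$, with probability at least $1-p/2$. For $\{\pm1\}^{\mathcal S}$, a direct union bound gives $O(\sqrt{S+d\iota})$.

Next we use the adapted matrix Chernoff bound (Tropp, 2011, Theorem 3.1). For adapted $d\times d$ matrices $0\preceq M_\tau\preceq I$ whose conditional means sum to at least $aI$, it gives
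$$\Pr\Big(\lambda_{\min}\Big(\sum_\tau M_\tau\Big)\le a/2\Big)\le de^{-a/8}.$$
By Assumption 3.2 it applies with $a=\alpha(k-1)$. If $\epsilon_k\le1$, then $\alpha k\ge C_0^2d\iota$. Thus, with probability at least $1-p/2$, we have $\lambda_{\min}(\Lambda_h^k)\ge\alpha k/4$ for all such $k$ and all $h$.

Finally, $\hat\mu_hf-\mu_hf=(\Lambda_h^k)^{-1}(N_k(f)-\mu_hf)$ and $\|\mu_hf\|_2\le\sqrt d$. Hence
$$\|\hat\mu_hf-\mu_hf\|_2\le\lambda_{\min}(\Lambda_h^k)^{-1/2}\big(\|N_k(f)\|_{(\Lambda_h^k)^{-1}}+\sqrt d\big),$$
which proves both claims. ∎

### D.2 Proof of Lemma C.2

Let $\sigma$ and $\sigma'$ differ on one pair. For $\varepsilon\le1/2$,
$$\mathrm{KL}(q_\sigma\|q_{\sigma'})=\frac\varepsilon n\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4\varepsilon^2}n.$$
Only one transition per episode depends on the labels, and it is a mixture of $q_\sigma$ with a fixed law. By convexity, the chain rule and Pinsker's inequality, the two data laws are within TV distance $\varepsilon\sqrt{2K/n}$.

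For a pair $(s,s')$, the variable $u(s)-u(s')$ lies in $[-1,1]$. Conditioning on the other labels gives
$$\big|\mathbb E[\sigma(s)(u(s)-u(s'))]\big|\le\varepsilon\sqrt{2K/n}.$$
Sum over the $n$ pairs and divide by $2n$. ∎

### D.3 Proof of Lemma C.3

A free state has value $\kappa+u(s)(v-\kappa)$. A killing perturbation leaves mass at least $1-\varrho$ off $s_f$, which contributes at least $(1-\varrho)\kappa$ through the constant term. The surviving mass that takes the risky action lies in $[0,mX]$. This proves the lower bound.

Removing mass $\varrho$ from $s_\kappa$ gives the first upper bound. If $\varrho\ge m$, removing all the free mass and mass $\varrho-m$ from $s_\kappa$ gives the second. ∎

### D.4 Proof of Lemma C.4

Call an array *attainable* if some member of $\mathcal R$ dominates it.

*The coordinates.* Since $\mathcal R$ is unsettled, some maximal $\rho^\circ$ differs from $\bar\rho$ after step $h_0$. By maximality, $(\rho^\circ_{\le h_0},\bar\rho_{>h_0})$ is unattainable. If $\rho^\circ_{h_0}=0$, replace $\rho^\circ$ by any member with $\rho^\circ_{h_0}\ne0$. This only increases the array, so it remains unattainable.

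The array $(\rho^\circ_{\le h_0},0)$ is attainable. Raise its later coordinates to their values in $\bar\rho$, one at a time. Let $\tau$ be the last attainable array, and let $j_*$ be the next coordinate to be raised. Choose $j_0$ at step $h_0$ with $\tau_{j_0}>0$, and put $J=\{j\ne j_0:\tau_j>0\}$.

*The weight $\omega$.* Consider the compact, possibly empty, set
$$\{\rho\in\mathcal R:\ \rho_{j_0}\ge\tau_{j_0},\ \rho_{j_*}=\bar\rho_{j_*}\}.$$
On this set $\sum_J(\tau_j-\rho_j)_+$ is positive, by the choice of $j_*$. Pick $\omega>0$ such that the sum exceeds $\omega$ throughout the set.

Since $\tau$ is attainable, $g_0:=\min_{\mathcal R}g\le\omega(1-\tau_{j_0})$. Every minimizer of $g$ therefore has $\rho_{j_0}\ge\tau_{j_0}$ and $\sum_J(\tau_j-\rho_j)_+\le\omega$. It must then have $\rho_{j_*}<\bar\rho_{j_*}$. By compactness,
$$v_0:=\min\{v(\rho):g(\rho)=g_0\}\ >\ v_{\min}:=1-\bar\rho_{j_*}\ >\ 0.$$

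*The constants $m$ and $\kappa$.* Put $m=\min\{\tau_{j_0}/2,\ 1-\bar\rho_{j_0}\}$. By compactness, there is $g_1>g_0$ such that $g(\rho)\ge g_1$ whenever $\rho\in\mathcal R$ and $\rho_{j_0}\le m$.

Let $\breve g$ be the convex function whose graph is the lower boundary of the compact set $\mathrm{conv}\{(v(\rho),g(\rho)):\rho\in\mathcal R\}$. We have $\breve g(v_0)=g_0$ and $\breve g>g_0$ on $[v_{\min},v_0)$. By convexity, $\breve g(x)\to g_0$ as $x\uparrow v_0$.

A convex function on an interval is differentiable outside a countable set. We can therefore choose a differentiability point $\kappa\in(v_{\min},v_0)$ with $\breve g(\kappa)<g_1$. Necessarily $\breve g'(\kappa)<0$.

*The two properties.* We have
$$\psi(y)=\min_x\{\breve g(x)+y(x-\kappa)\}\le\breve g(\kappa),$$
with equality exactly when $-y$ is a subgradient of $\breve g$ at $\kappa$. Hence $y^*=-\breve g'(\kappa)>0$ is the unique maximizer.

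Let $0\le y<y^*$, and let $\rho$ attain $\psi(y)$. Then
$$g(\rho)+y(v(\rho)-\kappa)<\psi(y^*)\le g(\rho)+y^*(v(\rho)-\kappa),$$
so $v(\rho)>\kappa$. It follows that $g(\rho)\le\psi(y)<\breve g(\kappa)<g_1$, which forces $\rho_{j_0}>m$. ∎
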